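# Sums of Squares over the Gradient Ideal via Polynomials in One Variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nie, Demmel and Sturmfels proved that a real polynomial $f$ is a sum of squares modulo its gradient ideal in two cases: when $f$ is strictly positive at all real critical points, and when $f$ is nonnegative at these points and the ideal is radical. We give a short proof of both statements, with no restriction on the dimension of the gradient variety. The gradient ideal contains a nonzero univariate polynomial evaluated at $f$. Splitting off its positive roots and applying the weak real Nullstellensatz once yields the certificate. No decomposition into irreducible or primary components is needed.

**Key Words:** Polynomials, sum of squares (SOS), gradient ideal, radical ideal, real Nullstellensatz, global optimization.

## 1. Introduction

Let $f\in\mathbb R[x]=\mathbb R[x_1,\dots,x_n]$, and suppose we wish to find

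$$f^*=\inf_{x\in\mathbb R^n}f(x).\tag{1.1}$$

Writing $f-\gamma$ as a sum of squares (SOS) certifies that $\gamma\le f^*$, and such certificates can be sought by semidefinite programming [6]. They do not always exist. When the infimum is attained, only the critical points of $f$ matter, so one may work modulo the *gradient ideal*

$$\mathcal I_{grad}(f)=\Big\langle \frac{\partial f}{\partial x_1},\dots,\frac{\partial f}{\partial x_n}\Big\rangle .\tag{1.2}$$

The main theorem of Nie, Demmel and Sturmfels [12, Theorems 3.1 and 3.5] says that $f$ is SOS modulo this ideal if $f$ is strictly positive at all real critical points, or if $f$ is nonnegative there and the ideal is radical. The zero-dimensional radical case is due to Parrilo [13].

The proof in [12] splits the complex gradient variety into irreducible components and uses path-connectedness to show that $f$ is constant on components. It builds a certificate on each group of components, from the real Nullstellensatz or a square root of $f$. The pieces are then joined using Hilbert's Nullstellensatz and interpolation or the Chinese Remainder Theorem. The extensions to constrained problems by Demmel, Nie and Powers [3], Hiep [4], Nie [10], and Abril Bucero and Mourrain [1] also proceed by decomposition. Marshall [9] replaced radicality by a Hessian condition at the zeros of a nonnegative $f$.

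The closest precedent for our argument is Nie's lemma [11, Lemma 2.1], which combines the real Nullstellensatz with the univariate sum of squares $1+t+ct^{2\ell}$, for large $c$. Polynomials in $f$ serve as interpolants in [1] and in Mai and Magron [8, Lemma 10]. The latter lemma and Nie's can be combined to treat the strictly positive case, once the real critical values are known to be finite in number. They do not by themselves give the radical case, since a radical ideal need not be real radical. Magron, Safey El Din and Vu [7] reduce to one variable in a different way, for globally nonnegative $f$ with a zero-dimensional radical gradient ideal.

Our proof covers both cases and takes three short steps.

1. The gradient ideal contains $p(f)$ for some nonzero $p\in\mathbb R[t]$. This is an algebraic form of Sard's theorem, and we include its standard proof by derivations.
2. If $q$ is the suitably normalized factor of $p$ carrying the positive roots, then $t+q(t)^2\ge0$ on $\mathbb R$. In the strictly positive case $-q(f)^2$ is SOS modulo the ideal, and adding the two gives $f$.
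3. The radical case follows from the second step after multiplication by one square.

The second step is the main simplification. It is a variant of Nie's device that handles all critical values at once. As a result, we need no complex varieties, connectedness, primary decomposition, interpolation or series expansion, and we do not use Hilbert's Nullstellensatz.

Section 2 lists the classical facts we use, and Section 3 contains the proof. Section 4 derives the consequences for optimization, and Section 5 concludes.

## 2. Tools from Algebra

For an ideal $J\subseteq\mathbb R[x]$, let $V^{\mathbb R}(J)$ be its set of zeros in $\mathbb R^n$. A polynomial is *SOS modulo* $J$ if it differs from a sum of squares by an element of $J$. The ideal is *radical* if $g^m\in J$ implies $g\in J$.

**Theorem 2.1 (Weak Real Nullstellensatz, [2, Chapter 4])** *If $J\subseteq\mathbb R[x]$ is an ideal with $V^{\mathbb R}(J)=\emptyset$, then $1+\sigma\in J$ for some sum of squares $\sigma$.*

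This is also the real-algebraic input in [12]. Remark 3.5 shows that it is a special case of the theorem to be proved.

**Theorem 2.2 (Extension of Derivations, [5, Chapter VIII, §5])** *If $F\subseteq K$ is a finitely generated extension of fields of characteristic zero, then every derivation of $F$ extends to a derivation of $K$.*

The extension is made one generator $\xi$ at a time. For transcendental $\xi$, put $D\xi=0$. For $\xi$ with minimal polynomial $m$, put $D\xi=-m^D(\xi)/m'(\xi)$, where $m^D$ results from applying $D$ to the coefficients of $m$.

We also use two elementary facts. An ideal disjoint from a multiplicatively closed set lies in a prime ideal disjoint from that set. A polynomial in one variable that is nonnegative on $\mathbb R$ is SOS in $\mathbb R[t]$.

## 3. Polynomials Modulo Their Gradient Ideals

Fix $f\in\mathbb R[x]$ and write $I=\mathcal I_{grad}(f)$.

**Theorem 3.1 (Nie, Demmel and Sturmfels)** *Suppose that either*

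*(a) $f>0$ on $V^{\mathbb R}(I)$, or*

*(b) $f\ge0$ on $V^{\mathbb R}(I)$ and $I$ is radical.*

*Then there are polynomials $s_i,\phi_j\in\mathbb R[x]$ with*

$$f=\sum_i s_i^2+\sum_{j=1}^n\phi_j\frac{\partial f}{\partial x_j}.\tag{3.1}$$

We need two lemmas. The first holds for every $f$, and it is the only place where the gradient enters.

**Lemma 3.2** *There is a nonzero $p\in\mathbb R[t]$ with $p(f)\in I$.*

**Proof** Otherwise $I$ is disjoint from the multiplicatively closed set $\{p(f):p\neq0\}$, and so is some prime ideal $P\supseteq I$. Let $K$ be the fraction field of $\mathbb R[x]/P$, and let $\xi_j\in K$ be the image of $x_j$. By the choice of $P$, the element $\tau=f(\xi)$ is transcendental over $\mathbb R$, and $\nabla f(\xi)=0$. Use Theorem 2.2 to extend $d/d\tau$ from $\mathbb R(\tau)$ to a derivation $D$ of $K$. The chain rule gives the contradiction

$$1=D\tau=\sum_{j=1}^n\frac{\partial f}{\partial x_j}(\xi)\,D\xi_j=0.\qquad\square$$

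**Lemma 3.3** *Let $J\subseteq\mathbb R[x]$ be an ideal containing $p(f)$ for some nonzero $p\in\mathbb R[t]$. If $f>0$ on $V^{\mathbb R}(J)$, then $f$ is SOS modulo $J$.*

**Proof** After multiplying $p$ by $1-t$, we may assume $p(1)=0$. Factor

$$p=qr,\qquad q(t)=\prod_c\,(1-t/c),$$

where $c$ runs over the positive roots of $p$ with multiplicity. For $t<0$, every factor of $q$ exceeds $1$ and one of them is $1-t$, so $q(t)^2>-t$. Thus $t+q(t)^2\ge0$ on all of $\mathbb R$, and hence $f+q(f)^2$ is SOS.

Since $r$ has no positive root, $r(f)$ has no zero on $V^{\mathbb R}(J)$. Theorem 2.1 gives a sum of squares $\sigma$ with $1+\sigma\in J+\langle r(f)\rangle$. Multiplying by $q(f)^2$ and using $q(f)r(f)\in J$, we get $(1+\sigma)\,q(f)^2\in J$. Therefore

$$f\;\equiv\;\big(f+q(f)^2\big)+\sigma\,q(f)^2\pmod J,\tag{3.2}$$

and both summands are SOS. $\square$

**Proof of Theorem 3.1** Take $p$ from Lemma 3.2. In case (a), apply Lemma 3.3 with $J=I$.

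In case (b), scale $p$ so that $p=t^kw(t)$ with $k\ge 0$ and $w(0)=1$. The polynomial $(f\,w(f))^{k+1}$ is a multiple of $p(f)$, and $I$ is radical, so

$$f\,w(f)\in I.\tag{3.3}$$

Put $J=I+\langle w(f)\rangle$. On $V^{\mathbb R}(J)$ we have $f\ge0$, and $f\neq0$ because $w(0)=1$. By Lemma 3.3, $f-s\in J$ for some sum of squares $s$.

Now let $e=1-w(f)$, which is a multiple of $f$. From (3.3) we get $eJ\subseteq I$ and $ef\equiv f \pmod I$. Hence

$$f\;\equiv\;e^2f\;\equiv\;e^2s\pmod I.\qquad\square$$

Multiplication by $e^2$ is the usual way to glue along two comaximal ideals, and it is all that remains of the Chinese Remainder Theorem. Radicality was used only to obtain (3.3), which can hold without it.

**Example 3.4** Consider the Motzkin polynomial $f=x^4y^2+x^2y^4-3x^2y^2+1$, and put $u=x^2y^2$. Then

$$x\frac{\partial f}{\partial x}=2u(2x^2+y^2-3),\qquad y\frac{\partial f}{\partial y}=2u(x^2+2y^2-3).$$

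Modulo $I$ this gives $ux^2\equiv uy^2\equiv u$, so $u^2\equiv u$ and $f\equiv1-u$. Thus (3.3) holds with $w=1-t$. Taking $q=1-t$, $r=1$, $\sigma=0$ and $e=f$, the proof produces

$$f\equiv f^2\big((f-\tfrac12)^2+\tfrac34\big)\pmod I .$$

Neither (a) nor (b) holds here. The polynomial $f$ vanishes at the critical point $(1,1)$. Moreover $h=xy(x^2-1)$ satisfies $h^2\in I$, while $h\notin I$ because elements of $I$ have no terms of degree less than three.

**Remark 3.5** Theorem 3.1 contains Theorem 2.1, so any proof of it must use or reprove that theorem. Indeed, let $g_1,\dots,g_m$ have no common real zero. Then $F(x,\lambda)=-1+\sum_i\lambda_ig_i(x)$ has no real critical point, so (a) holds vacuously. Setting $\lambda=0$ in the representation (3.1) of $F$ shows that $-1$ is SOS modulo $\langle g_1,\dots,g_m\rangle$.

## 4. Consequences for Optimization

### 4.1. Unconstrained Problems

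Let $d=\deg f$. Following [12], let $f^*_{N,grad}$ be the supremum of all $\gamma$ such that

$$f-\gamma-\sum_{j=1}^n\phi_j\frac{\partial f}{\partial x_j}\ \text{ is SOS for some }\phi_j\text{ of degree at most }2N-d+1.\tag{4.1}$$

The next result contains the convergence theorem [12, Theorem 4.1]. Part (i), which does not require radicality, is due to Nie [10]. It follows from a small change in the proof of Lemma 3.3.

**Corollary 4.1** *Suppose that $f$ attains its infimum $f^*$ on $\mathbb R^n$. Then for all sufficiently large $N$:*

*(i) $f^*_{N,grad}=f^*$;*

*(ii) if $I$ is radical, then $\gamma=f^*$ itself satisfies (4.1).*

**Proof** Subtracting a constant, we may assume $f^*=0$. Evaluation at a minimizer shows that every $\gamma$ in (4.1) is at most $0$. Part (ii) is Theorem 3.1(b).

For (i), take $p$ from Lemma 3.2. Evaluation at a minimizer gives $p(0)=0$. Write $p=qr$ with $q=\prod_{i=1}^m(c_i-t)$, where the $c_i$ are the nonnegative roots of $p$ with multiplicity, so that $m\ge1$. Then $r(f)$ has no real zero. As in Lemma 3.3, there are a sum of squares $\sigma$ and polynomials $\psi_j$ with

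$$(1+\sigma)\,q(f)^2=\sum_j\psi_j\frac{\partial f}{\partial x_j}.$$

Given $\varepsilon>0$, put $C=\varepsilon^{1-2m}$. For $t\le-\varepsilon$ we have $Cq(t)^2\ge C|t|^{2m}\ge|t|$. Hence $t+\varepsilon+Cq(t)^2\ge0$ on $\mathbb R$, and

$$f+\varepsilon+C\sum_j\psi_j\frac{\partial f}{\partial x_j}=\big(f+\varepsilon+Cq(f)^2\big)+C\sigma\,q(f)^2$$

is SOS. The $\psi_j$ do not depend on $\varepsilon$, so every sufficiently large $N$ admits $\gamma=-\varepsilon$ for all $\varepsilon>0$ at once. $\square$

### 4.2. Equality Constraints

For constraints $g_1=\dots=g_m=0$, let $I_{kkt}\subseteq\mathbb R[x,\lambda]$ be generated by the $g_i$ and the entries of $\nabla f+\sum_i\lambda_i\nabla g_i$. We recover [12, Theorem 5.3] by the same reduction as in that paper.

**Corollary 4.2** *Suppose that $f>0$ on $V^{\mathbb R}(I_{kkt})$, or that $f\ge0$ on this set and $I_{kkt}$ is radical. Then $f$ is SOS modulo $I_{kkt}$.*

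**Proof** The Lagrangian $L=f+\sum_i\lambda_ig_i$ has gradient ideal $I_{kkt}$ and is congruent to $f$ modulo this ideal. Apply Theorem 3.1 to $L$. $\square$

## 5. Conclusions

Both cases of the Nie–Demmel–Sturmfels theorem follow from a relation $p(f)\in\mathcal I_{grad}(f)$ and the inequality $t+q(t)^2\ge0$. The certificate has the form

$$f\;\equiv\;e^2\big(f+q(f)^2+\sigma\,q(f)^2\big)\pmod{\mathcal I_{grad}(f)},$$

with $e=1$ in the strictly positive case. Apart from $\sigma$, which comes from a single use of the weak real Nullstellensatz, every ingredient is a polynomial in $f$ alone.
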